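# Streaming Tensor Decomposition with Dimension-Free Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The top $k$ components of an orthogonal tensor can be learned from a stream in $\mathcal O(kd)$ space, but the known guarantees need a number of samples polynomial in the dimension $d$. We ask how many samples the space limit really costs, and show that it costs almost none. For bounded samples, one pass in $\mathcal O(kd)$ space finds all $k$ components to error $\varepsilon$ from $\tilde{\mathcal O}(\Delta^{-2})+\mathcal O(\lambda_k^{-2}\varepsilon^{-2})$ samples, where $\Delta=\lambda_k-\lambda_{k+1}$. The bound involves neither $d$, even logarithmically, nor a factor of $k$, nor any other eigengap. Both terms are necessary with unlimited space, up to the logarithms in the first.

## 1. Introduction

Many latent variable models can be learned by decomposing a tensor $T=\sum_{i\in[d]}\lambda_i u_i^{\otimes3}$ with orthonormal $u_i$ (Anandkumar et al., 2014). The tensor is an expectation, such as $\mathbb E[x^{\otimes3}]$, and is seen only through samples. Its empirical average has $d^3$ entries, while the $k$ vectors we want have only $kd$.

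Wang & Lu (2017) gave a streaming algorithm whose space matches the size of the answer. It updates $k$ vectors simultaneously. For samples with $\|x\|\le1$, its stated sample complexity is

$$\tilde{\mathcal O}\Big(\frac{kd}{\Delta_*^4\gamma_*}+\frac1{\Delta_*^2\gamma_*\varepsilon^2}\Big),\tag{1}$$

where $\Delta_*$ and $\gamma_*$ are, up to constants, the smallest absolute and relative gaps among $\lambda_1,\dots,\lambda_{k+1}$.

Their model has a feature that (1) does not reflect. The average of $n$ samples is typically within $1/\sqrt n$ of $T$ in Frobenius norm, whatever the dimension. Moreover, the components of an orthogonal tensor are stable under perturbation even when weights coincide (Auddy & Yuan, 2020). So neither $d$ nor the inner gaps have a statistical reason to appear. They could still be the price of small space, since space limits provably cost samples in tensor PCA (Dudeja & Hsu, 2024). This leads to our question: can an algorithm that stores $\mathcal O(k)$ vectors do as well as one that stores all the data?

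**Our Results.** It can, apart from logarithms in the startup cost. Let $\Delta=\lambda_k-\lambda_{k+1}$. Once $n\ge\Delta^{-2}\,\mathrm{polylog}(2/\Delta)$, our algorithm recovers the top $k$ terms of $T$ with total Frobenius error $\mathcal O(1/\sqrt n)$, the rate of the full empirical tensor. Error $\varepsilon$ in the vectors therefore takes

$$\tilde{\mathcal O}\Big(\frac1{\Delta^2}\Big)+\mathcal O\Big(\frac1{\lambda_k^2\varepsilon^2}\Big)\tag{2}$$

samples. The tensor may have full rank, and its top weights may be equal or of very different sizes. For a rank-$k$ tensor with weights evenly spaced in $[\frac1{2k},\frac1k]$, (1) is $\tilde{\mathcal O}(k^{10}d+k^5/\varepsilon^2)$, while (2) is $\tilde{\mathcal O}(k^2)+\mathcal O(k^2/\varepsilon^2)$.

We also prove a lower bound of $\Omega(\Delta^{-2}+\lambda_k^{-2}\varepsilon^{-2})$. It holds for each fixed spectrum with $\sum_i\lambda_i\le\frac1{16}$, with no limit on space or time.

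The main new ingredient is the initialization. It passes Gaussian vectors through random linear filters that are nearly diagonal in the unknown basis, until a single coordinate dominates.

**Related Works.** The closest work is that of Wang & Lu (2017), whose model and two-phase design we adopt. Wang & Anandkumar (2016) avoid eigengaps by finding the components one at a time. This costs a factor of $k$, and their analysis requires noise of order $\lambda_k/\sqrt d$. The stochastic gradient analysis of Ge et al. (2015) is also polynomial in $d$. Tucker sketches (Sun et al., 2020) and streaming coresets (Chhaya et al., 2020) handle more general inputs, but in general exceed $\mathcal O(kd)$ space. We know of no earlier dimension-free guarantee for our problem in this space.

Several of our tools come from elsewhere. Building $e^{\mathrm itS}$ from samples of $S$ is an idea from quantum simulation (Lloyd et al., 2014; Campbell, 2019). We analyze the resulting products by second moments, as Jain et al. (2016) do for Oja's method. Step-function filters are used by Frostig et al. (2016), isolation by repeated random thinning goes back to Valiant & Vazirani (1986), and Gaussian contractions are central in Ma et al. (2016). Our last phase contracts against a dual basis, as in Singh & Solomonik (2023), and uses growing blocks, as in Li et al. (2016).

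**Organization of the paper.** Section 2 defines the problem. Section 3 gives the algorithm and Section 4 the lower bound. The appendix contains the proofs.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $A_j$ for the $j$-th column of $A$, and $\mathrm i=\sqrt{-1}$. Real and imaginary parts are taken entrywise. For a tensor $X$, the matrix $X(I,I,g)$ and the vector $X(I,y,g)$ are its contractions along the indicated modes. For a random matrix $A$, let

$$[\![A]\!]=\|\mathbb E A^*A\|^{1/2},\qquad[\![A]\!]_F=(\mathbb E\|A\|_F^2)^{1/2}.$$

Both are norms, $[\![A]\!]\le[\![A]\!]_F$, and taking real or imaginary parts increases neither.

**The streaming problem.** We see independent copies of a random symmetric tensor $X\in\mathbb R^{d\times d\times d}$ with

$$\mathbb EX=T=\sum_{i\in[d]}\lambda_iu_i^{\otimes3},\qquad\mathbb E\|X\|_F^2\le1.$$

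The $u_i$ are orthonormal, and $\lambda_1\ge\dots\ge\lambda_d\ge\lambda_{d+1}=0$. For the current sample, $X(I,y,g)$ can be evaluated in $\mathcal O(d)$ space. The main example is $X=x^{\otimes3}$ with $\|x\|\le1$, or just $\mathbb E\|x\|^6\le1$. Space is counted in real numbers.

We are given $k$ and a number $0<\Delta\le\lambda_k-\lambda_{k+1}$, and we want the pairs $(\lambda_j,u_j)$, $j\in[k]$, in any order. Note that $\sum_i\lambda_i^2\le1$, so $k\le\Delta^{-2}$. In the analysis, *coordinates* and *diagonal* always refer to the unknown basis $u_1,\dots,u_d$.

**Noise: Unit Vectors versus Gaussian Vectors.** A random unit vector has overlap about $d^{-1/2}$ with $u_j$. The usual analysis keeps the noise below this overlap, which is how $d$ enters (1). Now take $z\sim\mathcal N(0,I_d)$, whose overlaps have order one. If a linear map $A$ is computed as $\hat A$, independently of $z$, then

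$$\mathbb E\|(\hat A-A)z\|^2=[\![\hat A-A]\!]_F^2.$$

The dimension is absent. We will therefore produce our starting vectors by linear maps alone.

## 3. The Streaming Algorithm

Fix a large absolute constant $C_0$ and set

$$L=\lceil C_0\ln(2/\Delta)\rceil,\quad\delta=L^{-3},\quad B=\lceil L^{10}/\Delta^2\rceil,\quad\omega=\Delta/2.$$

Let $t_0$ be the least power of two with $t_0\ge L/\Delta$. We write $o(1)$ for a quantity that tends to zero as $C_0\to\infty$, uniformly in all other parameters. The subroutines Search and Probe are defined in Subsection 3.2.

> **Algorithm 1.** Input: $k$, $\Delta$, and a stream of $n$ samples.
>
> **Initialization Phase**
>
> 1. Call Search$(2\omega)$. By binary search over $\{2\omega,3\omega,\dots\}$, find a level $\lambda$ that passes while $\lambda+\omega$ fails. Levels above 1 fail without a call. Let $Q_1,\dots,Q_k$ be the list returned at level $\lambda$.
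> 2. For $t=t_0,t_0/2,\dots,1$, repeat $L$ times: run Probe$(t)$ on $Q$, and set $Q_j=b_j/\|b_j\|$ for each $j$ with $a_j\ge0.4$.
>
> **Tensor Power Phase**
>
> 3. Let $N=\lfloor\log_2(n\Delta^2/(4L))\rfloor$. For $s=1,\dots,N$:
>    - Set $W=Q(Q^\top Q)^{-1}$.
>    - For all $j$, let $Y_j$ be the mean of $X(I,W_j,W_j)$ over the next $n_s=\lfloor2^{s-N}n/4\rfloor$ samples.
>    - Set $Q_j=Y_j/\|Y_j\|$.
>
> **Output:** $\hat u_j=Q_j$ and $\hat\lambda_j=\|Y_j\|$ for $j\in[k]$.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds whenever $n\ge C\Delta^{-2}\ln^{19}(2/\Delta)$. Algorithm 1 makes one pass, uses $\mathcal O(kd)$ space, and performs $\mathcal O(k)$ contractions per sample. With probability at least $0.99$, after reordering its output,*

$$\sum_{j\in[k]}\Big((\hat\lambda_j-\lambda_j)^2+\lambda_j^2\|\hat u_j-u_j\|^2\Big)\le\frac Cn,\qquad\Big\|\sum_{j\in[k]}\big(\hat\lambda_j\hat u_j^{\otimes3}-\lambda_ju_j^{\otimes3}\big)\Big\|_F^2\le\frac Cn.$$

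Thus (2) suffices even for the total error $\sum_j\|\hat u_j-u_j\|^2\le\varepsilon^2$. For $X=x^{\otimes3}$, the amortized time per sample is $\mathcal O(kd)$. The theorem also covers orthogonal moments $\mathbb E[x^{\otimes p}]$ of any odd order $p\ge3$ with $\|x\|\le1$, by taking the partial trace $X=\|x\|^{p-3}x^{\otimes3}$.

We have not optimized the exponent 19 or the constants, which are large. If $\mathbb E\|X\|_F^2=\sigma^2$, rescaling divides all weights by $\sigma$. For special distributions in which $\sigma$ grows with $d$, other methods may do better.

### 3.1. The Tensor Power Phase

When $\lambda_1\gg\lambda_j$, a small overlap of $Q_j$ with $u_1$ can ruin a power step. The dual vector $W_j$ is orthogonal to $Q_1$, so its overlap with $u_1$ is controlled by the error of $Q_1$, which is much smaller. This suggests the weighted error measure[^1]

$$\mathrm{err}(Q)=\Big(\sum_{j\in[k]}\lambda_j^2\|Q_j-u_j\|^2\Big)^{1/2}.$$

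[^1]: Subspace angles alone do not control a step. Take $Q_1\propto u_1+u_2$ and $Q_2\propto u_1-u_2+su_3$, with $s\ne0$ small and $\lambda_3>0$. Their span is close to that of $u_1,u_2$, but the span of their images contains $u_3$. So Lemma 1 of Wang & Lu (2017) needs a further hypothesis, and we do not use it.

Let $U=[u_1,\dots,u_k]$ and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_k)$. We prove the next two statements in Appendix B.

**Lemma 1.** *Let $Q$ have unit columns and $\mathrm{err}(Q)\le\lambda_k/100$. Let $W=Q(Q^\top Q)^{-1}$ and $Y_j=(T+\Phi)(I,W_j,W_j)$. Then*

$$\|Y-U\Lambda\|_F\le8\,\mathrm{err}(Q)^2/\lambda_k+1.03\|\Phi\|_F.$$

The noise is charged once for all $k$ columns.

**Theorem 2.** *Suppose the tensor power phase starts with $\mathrm{err}(Q)\le\Delta/L$, up to the order and signs of the columns, and $n\ge8L/\Delta^2$. Then it uses at most $n/2$ samples and attains the error bounds of Theorem 1 with probability at least $0.995$.*

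### 3.2. Initialization Procedure

For $g\sim\mathcal N(0,I_d)$, the matrix $S(g)=T(I,I,g)$ is diagonal, with independent entries $\lambda_ig_i$. Multiplying by it would favor the largest weights, so we turn its entries into phases. Given $t>0$ and $M$ fresh samples, put

$$\hat V=\prod_{s=1}^M\Big(I+\frac{\mathrm it}MX_s(I,I,g)\Big),$$

with later samples on the left. This matrix is never stored. It is applied to a vector one sample at a time, in $\mathcal O(d)$ space. Lemmas 2–6 are proved in Appendix C.

**Lemma 2.** *Let $\nu=t/\sqrt M\le1/4$. The matrix $\bar V=\mathbb E[\hat V\mid g]$ is diagonal, with entries $(1+\mathrm it\lambda_ig_i/M)^M$. Both $[\![\hat V-\bar V]\!]_F$ and $[\![\hat V-e^{\mathrm itS(g)}]\!]_F$ are at most $2\nu$.*

With $M=B$ and $t\le t_0$, we call $\hat D=\mathrm{Im}\,\hat V$ a *sine operator at scale $t$*. Its ideal version is $D=\sin(tS(g))$, whose diagonal entries are independent and centered, with variances

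$$c(t\lambda_i),\qquad\text{where } c(x)=(1-e^{-2x^2})/2.$$

At scale $t_0$, the top $k$ components all have variance almost exactly $1/2$.

A second layer of the same construction removes the components below a given level. The filter has degree about $\lambda/\Delta$. Its errors are centered, so they add in squares, which gives the optimal power of $\Delta$.

**Lemma 3.** *For any level $\lambda\in[\Delta,1]$, there is a random real matrix $\hat F$ that can be applied to a vector using $\mathcal O(d)$ space and $\mathcal O(L^{14}/\Delta^2)$ samples, and a diagonal matrix $F$ with $[\![\hat F-F]\!]_F\le\delta$ and $[\![F]\!]\le1+\delta$. The entry $F_{ii}$ depends only on the $i$-th coordinates of the Gaussian vectors used, and*

$$\mathbb E(F_{ii}-1)^2\le\delta^2\ \text{ if }\lambda_i\ge\lambda,\qquad\mathbb EF_{ii}^2\le\delta^2\ \text{ if }\lambda_i\le\lambda-\omega.$$

The next subroutine recognizes vectors that are close to a component, and improves them.

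> **Probe$(t)$**, on unit vectors $Q_1,\dots,Q_k$. Apply each of $R=L^2$ independent sine operators $\hat D_r$ at scale $t$ to all the vectors. With $\alpha_{rj}=Q_j^\top\hat D_rQ_j$, return the scores and vectors
> $$a_j=\frac1R\sum_r\alpha_{rj}^2,\qquad b_j=\frac1R\sum_r\alpha_{rj}\hat D_rQ_j.$$

**Lemma 4.** *The following event $\mathcal E$ has probability $1-o(1)$.*

*(a) Summing over the sine operators of all probes, each with its scale $t$, we have $\sum\|\hat D-D\|_F^2/t^2\le\Delta^2/L^3$. In particular, each $\|\hat D-D\|_F$ is $o(1)$.*

*(b) In every probe, $\frac1R\sum_r(D_r)_{ii}(D_r)_{jj}=\mathbf 1_{i=j}\,c(t\lambda_i)+o(1)$ for all $i,j\in[d]$.*

Expanding the square shows that on $\mathcal E$, every unit vector $q$ receives the score

$$a=\sum_ic(t\lambda_i)q_i^4+o(1).\tag{3}$$

A score near $1/2$ therefore certifies that one coordinate dominates. We create such vectors by multiplying by many sine operators, which makes the coordinates very unequal.

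> **Search$(\lambda)$.** Start with an empty list. For each $m=1,\dots,L$, repeat $L^2$ times:
>
> 1. Compute $k$ candidates $y=2^{m/2}\hat D_m\cdots\hat D_1\hat F_L\cdots\hat F_1z$. Here $z\sim\mathcal N(0,I_d)$, the filters have level $\lambda$, and the sine operators have scale $t_0$. Each factor uses fresh samples. The $k$ candidates share these samples, but have independent Gaussian vectors throughout.
> 2. Run Probe$(t_0)$ on the normalized candidates.
> 3. Consider in turn each candidate with $\|y\|\ge2\sqrt k$ and score at least $0.499$. Append $q=y/\|y\|$ if the list has fewer than $k$ vectors and $|q^\top q'|\le1/2$ for every listed $q'$.
>
> The call *overflows* if, for some $m$, more than a tenth of the $kL^2$ candidates have $\|y\|>10\sqrt k$. The level $\lambda$ *passes* if the call overflows or the list reaches size $k$. Otherwise it *fails*.

**Lemma 5.** *For each call, the probability that $\mathcal E$ holds and one of the following fails is $\mathcal O(1/L)$.*

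*(i) The listed vectors correspond to distinct indices $i$ with $\lambda_i>\lambda-\omega$. Each makes an angle of tangent at most $0.06$ with the line through its $u_i$.*

*(ii) If $\lambda_{k+1}\le\lambda-\omega$, the call does not overflow.*

*(iii) If $\lambda_k\ge\lambda$, the level passes.*

Only candidates of length at least $2\sqrt k$ are kept. Each can thus tolerate an error of $\sqrt k$, and this pays for a union bound over all of them. Finally, the descent through the scales in Step 2 gives each vector an accuracy suited to its weight.

**Lemma 6.** *With probability $1-o(1)$, the initialization phase ends with $\mathrm{err}(Q)\le\Delta/L$, up to order and signs. It uses $\mathcal O(L^{19}/\Delta^2)$ samples, $\mathcal O(kd)$ space, and $\mathcal O(k)$ contractions per sample.*

Theorem 1 follows from Lemma 6 and Theorem 2 by choosing first $C_0$ and then $C$ large enough.

## 4. A Matching Lower Bound

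Both terms of (2) are needed even when the spectrum is known and every sample is stored. The proof is in Appendix D.

**Theorem 3.** *Fix $k<d$, $\varepsilon\in(0,\frac12]$, and weights $\lambda_1\ge\dots\ge\lambda_d\ge0$ with $\sum_i\lambda_i\le\frac1{16}$ and $\Delta=\lambda_k-\lambda_{k+1}>0$. Consider all distributions on the unit ball whose third moment is an orthogonal tensor with these weights. Suppose an estimator, given $n$ samples from any one of them, finds each of $u_1,\dots,u_k$ within distance $\varepsilon$, up to order, with probability above $3/4$. Then $n=\Omega(\Delta^{-2}+\lambda_k^{-2}\varepsilon^{-2})$.*

We do not know whether the logarithmic factor in the first term of (2) can be removed in $\mathcal O(kd)$ space.

## References

Anandkumar, A., Ge, R., Hsu, D., Kakade, S., and Telgarsky, M. Tensor decompositions for learning latent variable models. *JMLR*, 2014.

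Auddy, A. and Yuan, M. Perturbation bounds for (nearly) orthogonally decomposable tensors. arXiv:2007.09024, 2020.

Campbell, E. Random compiler for fast Hamiltonian simulation. *Physical Review Letters*, 2019.

Chhaya, R., Choudhari, J., Dasgupta, A., and Shit, S. Streaming coresets for symmetric tensor factorization. *ICML*, 2020.

Dudeja, R. and Hsu, D. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Annals of Statistics*, 2024.

Frostig, R., Musco, C., Musco, C., and Sidford, A. Principal component projection without principal component analysis. *ICML*, 2016.

Ge, R., Huang, F., Jin, C., and Yuan, Y. Escaping from saddle points: online stochastic gradient for tensor decomposition. *COLT*, 2015.

Jain, P., Jin, C., Kakade, S., Netrapalli, P., and Sidford, A. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. *COLT*, 2016.

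Li, C.-L., Lin, H.-T., and Lu, C.-J. Rivalry of two families of algorithms for memory-restricted streaming PCA. *AISTATS*, 2016.

Lloyd, S., Mohseni, M., and Rebentrost, P. Quantum principal component analysis. *Nature Physics*, 2014.

Ma, T., Shi, J., and Steurer, D. Polynomial-time tensor decompositions with sum-of-squares. *FOCS*, 2016.

Singh, N. and Solomonik, E. Alternating Mahalanobis distance minimization for accurate and well-conditioned CP decomposition. *SIAM Journal on Scientific Computing*, 2023.

Sun, Y., Guo, Y., Luo, C., Tropp, J., and Udell, M. Low-rank Tucker approximation of a tensor from streaming data. *SIAM Journal on Mathematics of Data Science*, 2020.

Valiant, L. and Vazirani, V. NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 1986.

Wang, P.-A. and Lu, C.-J. Tensor decomposition via simultaneous power iteration. *ICML*, 2017.

Wang, Y. and Anandkumar, A. Online and differentially-private tensor decomposition. *NIPS*, 2016.

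## Appendix A. Products of Random Matrices

**Lemma 7.** *Let $(\hat A_s,A_s)$, $s\in[m]$, be independent pairs of random matrices with $A_s$ diagonal. Suppose $[\![\hat A_s]\!],[\![A_s]\!]\le a$ with $a\ge1$, and $[\![\hat A_s-A_s]\!]_F\le b$. Then*

$$[\![\hat A_m\cdots\hat A_1-A_m\cdots A_1]\!]_F\le m\,a^mb.$$

*If also $\mathbb E[\hat A_s\mid A_s]=A_s$ for all $s$, the bound improves to $\sqrt m\,a^mb$.*

*Proof.* For independent $G,H$, conditioning on $H$ gives $[\![GH]\!]_F\le[\![G]\!][\![H]\!]_F$. If $H$ is diagonal, then also

$$[\![GH]\!]_F^2=\mathrm{tr}\big(\mathbb E[G^*G]\,\mathbb E[HH^*]\big)\le[\![G]\!]_F^2[\![H]\!]^2.$$

The difference of the two products is

$$\sum_s\hat A_m\cdots\hat A_{s+1}(\hat A_s-A_s)A_{s-1}\cdots A_1,$$

and each term has norm at most $a^mb$. Under the extra hypothesis, condition on $A_s$ and on all the other pairs. Term $s$ then has mean zero, while every later term is fixed. Hence the terms are orthogonal. ∎

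## Appendix B. Proofs for Subsection 3.1

### B.1. Proof of Lemma 1

Put $E=Q-U$, $w=\mathrm{err}(Q)=\|E\Lambda\|_F$, and $e=\|E\|_F\le w/\lambda_k\le0.01$. The singular values of $Q$ lie in $[1-e,1+e]$. Hence $\|W\|^2=\|(Q^\top Q)^{-1}\|\le1.03$ and $\|W-Q\|\le2.1e$.

First take $\Phi=0$. With $G=E^\top W$ we have $U^\top W=I-G$, so

$$(U^\top Y-\Lambda)_{ij}=\lambda_iG_{ij}^2-2\lambda_jG_{jj}\mathbf 1_{i=j}.$$

The first part has Frobenius norm at most $\max_{i,j}|G_{ij}|\cdot\|\Lambda E^\top W\|_F\le1.03ew$. Since $Q_j$ and $u_j$ are unit vectors, $E_j^\top Q_j=\|E_j\|^2/2$. Therefore

$$|G_{jj}|\le\|E_j\|^2/2+2.1e\|E_j\|\le2.6e\|E_j\|,$$

and the second part has norm at most $5.2ew$.

Outside the span of $U$, the matrix $W$ agrees with $E(Q^\top Q)^{-1}$. That part of $Y$ thus has norm at most $\lambda_{k+1}(1.03e)^2\le1.07ew$. The three contributions total at most $8ew\le8w^2/\lambda_k$.

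Finally, the vectors $W_j\otimes W_j$ are distinct columns of $W\otimes W$. So $\Phi$ adds at most $\|\Phi\|_F\|W\|^2$. ∎

### B.2. Proof of Theorem 2

Changing the signs of columns of $Q$ does not affect $Y$, and $\sum_sn_s\le n/2$. Let $\Phi_s$ be the error of the mean of block $s$. Then

$$\mathbb E\|\Phi_s\|_F^2\le1/n_s\le8\cdot2^{N-s}/n\le2^{1-s}\Delta^2/L.$$

So with probability $1-o(1)$, every block has $\|\Phi_s\|_F\le\Delta/400$.

Let $w_s=\mathrm{err}(Q)$ and $\rho_s=\|Y-U\Lambda\|_F$ after step $s$. Normalization gives $w_s\le2\rho_s$. By Lemma 1 and induction,

$$w_s\le2\rho_s\le w_{s-1}/4+3\|\Phi_s\|_F\le\lambda_k/100.$$

Consequently $2\rho_N\le4^{-N}\Delta/L+3\sum_s4^{s-N}\|\Phi_s\|_F$. The first term is $\mathcal O(n^{-1/2})$, because $4^{-N}\le2^{-N/2}\le\sqrt{8L/(n\Delta^2)}$. The second has expectation $\mathcal O(n^{-1/2})$. Markov's inequality gives $\rho_N=\mathcal O(n^{-1/2})$ with the required probability.

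The first error bound follows from $w_N\le2\rho_N$ and $|\hat\lambda_j-\lambda_j|\le\|Y_j-\lambda_ju_j\|$. For the second, write the difference of the tensors as

$$\sum_j(Y_j-\lambda_ju_j)\otimes\hat u_j^{\otimes2}+\sum_j\lambda_ju_j\otimes(\hat u_j^{\otimes2}-u_j^{\otimes2}).$$

Its norm is at most $\rho_N\|Q\|^2+2w_N\le6\rho_N$. ∎

## Appendix C. Proofs for Subsection 3.2

Throughout, $\xi\sim\mathcal N(0,1)$. We use freely that $1/\Delta\le e^{L/C_0}$, $k\le e^{2L/C_0}$, and $t_0\le2L/\Delta$.

### C.1. Proof of Lemma 2

The formula for $\bar V$ follows from independence. Fix $g$, and put $\eta=t/M$, $H=X(I,I,g)$, and $v=\mathbb E_X\|H\|_F^2\ge\|S(g)\|_F^2$. Since $H$ is real symmetric,

$$(I+\mathrm i\eta H)^*(I+\mathrm i\eta H)=I+\eta^2H^2.$$

Apply the second bound of Lemma 7 with $a^2=1+\eta^2v$ and $b^2=\eta^2v$. It gives

$$\mathbb E\big[\|\hat V-\bar V\|_F^2\mid g\big]\le\nu^2ve^{\nu^2v}.$$

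Since $|1+\mathrm i\theta-e^{\mathrm i\theta}|\le\theta^2/2$, the first bound with $b=\eta^2v/2$ gives

$$\|\bar V-e^{\mathrm itS(g)}\|_F^2\le\tfrac14\nu^4v^2e^{\nu^2v}.$$

Now $v$ is a positive semidefinite quadratic form in $g$ with trace $\mathbb E\|X\|_F^2\le1$. Both right sides are increasing and convex in $v$. By Jensen's inequality, their expectations are at most those obtained with $v=\xi^2$. We have $\mathbb E\xi^2e^{\xi^2/16}<1.23$ and $\mathbb E\xi^4e^{\xi^2/16}<4.2$. So the two errors are at most $1.11\nu$ and $1.03\nu^2$, whose sum is below $2\nu$. ∎

### C.2. Proof of Lemma 3

**A diagonal mean that separates the weights.** Take $\hat V$ with $t=1/\lambda$ and $M=\lceil100/\lambda^2\rceil$, so that $\nu\le0.1$. Let $\eta=t/M$, and define the real polynomials $\kappa_m(x)=\mathbb E(1+\mathrm i\eta x\xi)^m$. Then $\mathbb E\hat V=\mathrm{diag}(\kappa_M(\lambda_i))$. The scalar case of the last estimate in C.1 gives

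$$|\kappa_m(x)-e^{-(m\eta x)^2/2}|\le0.011\qquad(m\le M,\ 0\le x\le1).$$

Gaussian integration by parts gives

$$\kappa_M'(x)=-(1-1/M)\,x\lambda^{-2}\kappa_{M-2}(x).$$

Hence $\kappa_M$ decreases on $[0,\min(1,2\lambda)]$. On the rest of $[0,1]$ it is below $0.15$, whereas $\kappa_M(\lambda)>0.59$. Put $\gamma=\omega/\lambda$. Since $\kappa_{M-2}\ge0.59$ on $[0,\lambda]$, integration gives $\kappa_M(\lambda-\omega)-\kappa_M(\lambda)\ge\gamma/4$.

Let $\tau$ be the midpoint of these two explicitly computable values, and let $\theta_i=\tau-\kappa_M(\lambda_i)$. Then $|\theta_i|\le1.1$ for all $i$, and

$$\theta_i\ge\gamma/8\ \text{ if }\lambda_i\ge\lambda,\qquad\theta_i\le-\gamma/8\ \text{ if }\lambda_i\le\lambda-\omega.$$

Define $\hat K=\tau I-\mathrm{Re}\,\hat V$ and $K=\mathbb E[\hat K\mid g]$. By Lemma 2, $K$ is diagonal, $\mathbb EK=\mathrm{diag}(\theta_i)$, $[\![\hat K-K]\!]_F\le1$, and $[\![K]\!],[\![\hat K]\!]\le3$.

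**Exponentiating it.** Set

$$J=\lceil60/(\gamma\delta)\rceil,\qquad\beta=\frac{\delta}{14(1+\ln J)},\qquad1/h=\lceil J/\beta^2\rceil.$$

Take a sequence of independent copies $(\hat K_s,K_s)$. For $j\le J$, let $\hat P_j=\prod_{s\le j/h}(I+\mathrm ih\hat K_s)$, and define $P_j$ likewise from the $K_s$.

Since $\mathbb E\hat K$ is real symmetric, the term linear in $h$ cancels, and $[\![I+\mathrm ih\hat K]\!]^2\le1+9h^2$. The same holds for $K$. For $m\le J/h$ we have $mh^2\le\beta^2$ and $(1+9h^2)^{m/2}\le2$. The second bound of Lemma 7 therefore yields

$$[\![\hat P_j-P_j]\!]_F\le2\beta.\tag{4}$$

Now apply that lemma to scalars. Its second bound places $(P_j)_{ii}$ within $6\beta$ of $(1+\mathrm ih\theta_i)^{j/h}$ in root mean square. Its first bound places this number within $1.21\beta^2\le\beta$ of $e^{\mathrm ij\theta_i}$. Thus

$$\big(\mathbb E|(P_j)_{ii}-e^{\mathrm ij\theta_i}|^2\big)^{1/2}\le7\beta.\tag{5}$$

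**The filter.** The Fejér mean of the $2\pi$-periodic indicator of $(0,\pi)$ is

$$\varphi(\theta)=\frac12+\sum_{j<J,\ j\text{ odd}}\frac{2(1-j/J)}{\pi j}\sin j\theta.$$

The Fejér kernel is nonnegative, has mean one, and is at most $\pi^2/(Jx^2)$ for $|x|\le\pi$. So $0\le\varphi\le1$. For $\gamma/8\le|\theta|\le1.1$, it follows that $\varphi(\theta)$ differs from the indicator by at most $8\pi/(J\gamma)\le\delta/2$.

Define $\hat F$ and $F$ by replacing $\sin j\theta$ with $\mathrm{Im}\,\hat P_j$ and $\mathrm{Im}\,P_j$, respectively. The coefficients of the sines sum to at most $1+\ln J$. So (4) gives $[\![\hat F-F]\!]_F\le\delta$, and (5) places every $F_{ii}$ within $\delta/2$ of $\varphi(\theta_i)$ in root mean square. This proves the stated bounds.

To apply $\hat F$, keep a running product and a running sum. This takes $\mathcal O(1)$ vectors. The number of samples is

$$MJ/h=\mathcal O(\lambda^{-2}J^2\beta^{-2})=\mathcal O(\Delta^{-2}\delta^{-4}L^2)=\mathcal O(L^{14}/\Delta^2).\qquad∎$$

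### C.3. Proof of Lemma 4

There are at most $L$ calls to Search and at most $L$ scales. So there are at most $2L^4$ probes, with at most $2L^6$ sine operators, each using fresh randomness.

By Lemma 2, the sum in (a) has expectation at most $8L^6/B\le8\Delta^2/L^4$. Markov's inequality proves the bound. Each error is then at most $t_0\Delta L^{-3/2}\le2L^{-1/2}$.

For (b), call $i$ *heavy* if $\lambda_i\ge e^{-L}$, and *light* otherwise. There are at most $e^{2L}$ heavy indices. For a pair of them, Hoeffding's inequality bounds the probability of a deviation above $L^{-1/4}$ by $2e^{-L^{3/2}/2}$. The union bound over all heavy pairs and all probes is $o(1)$.

For the light indices, $\mathbb E\sum_{i\text{ light}}D_{ii}^4\le3t_0^4e^{-2L}$. So every light entry of every ideal probe operator has absolute value at most $1/L$, except with probability $6L^{10}t_0^4e^{-2L}=o(1)$. Also $c(t\lambda_i)\le t_0^2e^{-2L}=o(1)$ for light $i$. As all entries are bounded by one, this proves (b) for the pairs containing a light index. ∎

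### C.4. Proof of Lemma 5

Condition on the history before the call. Let $I_+=\{i:\lambda_i>\lambda-\omega\}$. For a candidate $y$, define $y^\circ$ by replacing each operator with its ideal version and then setting the coordinates outside $I_+$ to zero. These ideal vectors depend only on the Gaussians. They are independent across candidates, and each has independent coordinates.

**Candidates are close to ideal.** We have $[\![\sqrt2D]\!]\le1$ and $[\![\sqrt2(\hat D-D)]\!]_F\le3t_0/\sqrt B\le\delta$. By Lemma 7 with $a=1+2\delta$, replacing the operators changes $y$ by at most $3L\delta$ in root mean square. By Lemma 3, the deleted coordinates have total expected square at most

$$\delta^{2L}\sum_i2t_0^2\lambda_i^2\le\delta^2.$$

Hence $\mathbb E\|y-y^\circ\|^2\le16L^{-4}$. There are $kL^3$ candidates, so with probability at least $1-16/L$,

$$\|y-y^\circ\|\le\sqrt k\quad\text{for every candidate}.\tag{6}$$

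The deductions below use $\mathcal E$ and (6). Probabilities about ideal vectors are computed without conditioning on these events.

**Part (i).** Since $c\le1/2$, (3) shows that a score of at least $0.499$ forces

$$\max_iq_i^2\ge\sum_iq_i^4\ge0.9975.$$

This gives the bound on the tangent. The maximizing index lies in $I_+$, because (6) and $\|y\|\ge2\sqrt k$ bound the norm of $q$ outside $I_+$ by $1/2$. Two such vectors have absolute inner product above $0.99$ if their indices agree, and below $0.11$ otherwise. So the inner product test rejects exactly the repeated indices.

**Part (ii).** Here $|I_+|\le k$, so $\mathbb E\|y^\circ\|^2\le k(1+\delta)^{2L}\le1.1k$. Thus $\Pr(\|y^\circ\|>9\sqrt k)\le0.02$. By Hoeffding's inequality and (6), there is no overflow, except with probability $Le^{-\Omega(L^2)}$.

**Part (iii).** If $\Pr(\|y^\circ\|>11\sqrt k)\ge0.2$ for some $m$, then by Hoeffding's inequality and (6) the call overflows, except with probability $e^{-\Omega(L^2)}$. So suppose this probability is below $0.2$ for every $m$.

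Fix $i\le k$. Write $(y_i^\circ)^2=G_mf^2z_i^2$, where $f$ is the product of the $L$ filter entries and $G_m$ is a product of $m$ independent copies of $2\sin^2(t_0\lambda_i\xi)$. Since $t_0\lambda_i\ge L$, each copy has mean $\mu\in[1-e^{-2L^2},1]$ and variance at least $0.49$. Let $Z$ be one copy divided by $\mu$. Then $0\le Z\le3$, $\mathbb EZ=1$, and

$$1-\mathbb E\sqrt Z=\frac12\,\mathbb E\frac{(1-Z)^2}{(1+\sqrt Z)^2}\ge0.03.$$

Let $A=2\cdot10^8k$. Stop the martingale $G_m/\mu^m$ when it first reaches $A$, or at time $L$. If $p$ is the probability that it reaches $A$ by time $L$, optional stopping gives

$$1\le3Ap+\sqrt A\;\mathbb E\sqrt{G_L/\mu^L}\le3Ap+\sqrt A\,(0.97)^L.$$

Hence $p\ge1/(6A)$. Since $\mu^L\ge1/2$, some $m\le L$ satisfies $\Pr(G_m\ge10^8k)\ge1/(6AL)$. For this $m$, consider three further events, which are independent of that event and of each other:

- $|f|\ge1/2$. This has probability $1-o(1)$, since $(\mathbb E(f-1)^2)^{1/2}\le(1+\delta)^L-1$.
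- $|z_i|\ge1/2$. This has probability above $0.6$.
- The other coordinates of $y^\circ$ have norm at most $11\sqrt k$. This has probability at least $0.8$.

All four events occur with probability $\Omega(1/(kL))$, and then $|y_i^\circ|\ge2500\sqrt k$. By (6), such a candidate has $\|y\|\ge2\sqrt k$ and tangent at most $0.01$ to the line through $u_i$. By (3), its score is at least $0.4999-o(1)\ge0.499$.

There are $kL^2$ independent trials for each $m$. So every $i\le k$ receives such a candidate, except with probability $ke^{-\Omega(L)}$. The constant in the exponent is absolute, so this is at most $1/L$ for large $C_0$. The list then reaches size $k$. ∎

### C.5. Proof of Lemma 6

**Step 1.** The binary search makes $\mathcal O(L/C_0)$ calls. With probability $1-o(1)$, the event $\mathcal E$ holds and all calls satisfy Lemma 5. Assume this.

Levels $\lambda\le\lambda_k$ pass, including $2\omega$. Levels $\lambda\ge\lambda_k+\omega$ fail, by (i) and (ii). So the level found satisfies $\lambda_k<\lambda+\omega$, and therefore

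$$\lambda_{k+1}\le\lambda_k-2\omega<\lambda-\omega.$$

Its call did not overflow, so its list is full. By (i), the list contains one vector for each $j\in[k]$.

**Step 2.** Suppose $Q_j$ has tangent $e\le0.06$ to the line through $u_j$, and consider one probe. Write $N_r=\hat D_r-D_r$. Then

$$|\alpha_{rj}-(D_r)_{jj}|\le2e^2+\|N_r\|\le0.008.$$

So $a_j$ is within $0.017$ of $\frac1R\sum_r(D_r)_{jj}^2$. As $c(1)>0.43$, Lemma 4(b) shows that an update occurs whenever $t\lambda_j\ge1$.

Now suppose an update occurs, at any scale. Then $a_j\ge0.4$, so the diagonal matrix $\frac1R\sum_r\alpha_{rj}D_r$ has $j$-th entry at least $0.37$. By Lemma 4(b), its other entries have absolute value at most $0.01$.

Rescale $Q_j$ to $u_j+v$, with $v\perp u_j$ and $\|v\|=e$, keeping the $\alpha_{rj}$ fixed. The noise in $b_j$ then has norm at most $1.01\max_r\|N_ru_j\|+o(1)\,e$. The new tangent therefore satisfies

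$$e'\le e/4+3\max_r\|N_ru_j\|.\tag{7}$$

In particular, $e'\le0.06$.

One of the scales lies in $[1/\lambda_j,2/\lambda_j)$. All $L$ updates occur at that scale, and every later scale is smaller. By (7), the final tangent $e_j$ is at most $4^{-L}+4\max\|(\hat D-D)u_j\|$, where the maximum is over probe operators of scale $t<2/\lambda_j$. Multiplying by $\lambda_j$, squaring, and summing over $j$ gives

$$\sum_j\lambda_j^2e_j^2\le2\cdot16^{-L}+128\sum\frac{\|\hat D-D\|_F^2}{t^2}\le\frac{\Delta^2}{L^2},$$

by Lemma 4(a). Since $\min_\pm\|Q_j\mp u_j\|\le e_j$, this is the required error bound.

**Resources.** At most $L$ calls each run $L^3$ rounds of $L$ filters, which takes $\mathcal O(L^{19}/\Delta^2)$ samples. All the sine operators together take $\mathcal O(L^6B)$ samples. We store $\mathcal O(1)$ vectors for each of the $k$ active columns, the current list, and the list from the last passing call. Each sample is contracted $\mathcal O(1)$ times per column. ∎

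## Appendix D. Proof of Theorem 3

Let $e_1,\dots,e_d$ be the standard basis, and put

$$x(\phi)=e_k\cos\phi+e_{k+1}\sin\phi,\qquad p(\phi)=4(\cos\phi+\cos3\phi).$$

For angles $a,b$ differing by $\pi/2$, define a distribution $P_{a,b}$ as follows. It puts mass $\lambda_i$ on $e_i$ for each $i\notin\{k,k+1\}$. With probability $1/2$ it draws $x(\phi)$, where $\phi$ has density

$$f_{a,b}(\phi)=1+\lambda_kp(\phi-a)+\lambda_{k+1}p(\phi-b)\ge\tfrac12$$

relative to the uniform law on the circle. The remaining mass is at zero.

The entries of $x(\phi)^{\otimes3}$ contain only the frequencies 1 and 3, and convolution with $p/2$ reproduces such functions. So the third moment of $P_{a,b}$ is an orthogonal tensor with the given weights, and with $u_k=x(a)$ and $u_{k+1}=x(b)$. For two such distributions, with densities $f$ and $\tilde f$,

$$\mathrm{KL}\le\chi^2\le\max_\phi|f(\phi)-\tilde f(\phi)|^2.$$

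Compare $P_{0,\pi/2}$ with two alternatives, using $|p|\le8$ and $|p'|\le16$:

- The swap $P_{\pi/2,0}$ has $\mathrm{KL}\le(16\Delta)^2$.
- The rotation $P_{3\varepsilon,\,3\varepsilon+\pi/2}$ has $\mathrm{KL}\le(96\lambda_k\varepsilon)^2$.

In each case the new $u_k$ is more than $2\varepsilon$ away from all the original $u_1,\dots,u_k$, so no output is correct for both distributions. Success with probability above $3/4$ thus requires the laws of the $n$ samples to have total variation distance above $1/2$. By Pinsker's inequality, $n\cdot\mathrm{KL}>1/2$ for both alternatives, which proves the theorem. ∎
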